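# How many Gauss-Newton steps does generalization take? Sharp thresholds for a sign-symmetric convolutional network

Claude

*Autonomous unpublished manuscript*

## Abstract

Arbel, Menegaux and Wolinski observed experimentally that Gauss-Newton (GN) generalizes better when it is made to converge more slowly. We construct a student/teacher problem on which this trade-off can be computed. The student is a mean-field one-hidden layer convolutional network, with ReLU or SiLU activation, started from a zero linear layer. It is trained on $N$ Gaussian inputs of size $d\times d$ and on their negatives, a symmetry that makes its dynamics bilinear. One GN step interpolates the data. For fixed $K$, however, the sample threshold for generalizing in $K$ steps is $N=d^{1+1/K}$, among runs with bounded non-negative step sizes and bounded training loss. Without these two restrictions it is $N=d^{1+1/(2K-1)}$. Both lower bounds hold for every damping and every initial variance, and undamped GN attains both exponents. The second bound extends to all sign-symmetric methods that combine past iterates and per-sample gradients, even with coefficients chosen using the teacher.

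## 1 Introduction

The appeal of Gauss-Newton is that it needs few iterations. For over-parameterized one-hidden layer networks in the mean-field regime, Arbel, Menegaux and Wolinski [1] proved that the GN flow, started from a nearly optimal linear layer, converges at a rate that does not depend on the conditioning of the tangent kernel. Their experiments qualify this advantage. Large steps fit the data quickly but learn poor features. Small steps from small weights learn good features, which at first show only after the linear layer is re-fitted. They call the latter phenomenon *hidden learning*.

These experiments use a constant step size and a single damping rule. The trade-off could therefore be an artifact of tuning, which a schedule, a line search or a better preconditioner would remove. Excluding this is delicate. Each GN step inverts an $N\times N$ matrix that depends on all previous steps, the data are reused, and large steps can be tuned to cancel one another.

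**Contributions.** We settle the question for one model: a mean-field convolutional network with non-overlapping patches, Gaussian inputs augmented by sign flips, a two-neuron odd teacher, and a zero initial linear layer. Write $N\approx d^{1+\alpha}$ with $0<\alpha<1$. Training alone takes one step.

1. Among GN runs with bounded non-negative step sizes and bounded training loss, $K$ steps cannot beat the zero predictor if $\alpha<1/K$. If $\alpha>1/K$, an increasing schedule gives vanishing training and test losses (Proposition 1).
2. We prove a non-asymptotic lower bound for every sign-symmetric method that moves in the span of past iterates and per-sample gradients (Proposition 2). It gives the threshold $\alpha=1/(2K-1)$, which unrestricted GN attains (Proposition 3). With $d\,\mathrm{polylog}(d)$ samples, it shows that $\Omega(\log d/\log\log d)$ steps are necessary.
3. For the test loss after linear re-fitting, the measure of feature quality proposed in [1], the threshold is $\alpha=1/(2\lfloor K/2\rfloor+1)$ (Proposition 3).

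## 2 Related work

**Gauss-Newton methods.** Convergence of GN and natural gradient on wide networks is studied in [1–4]. Yudin and Gasnikov [5] prove lower bounds for methods that move in the span of the Jacobian rows seen so far, and our class of methods is modeled on theirs. Their bounds concern the residual on worst-case systems. Ours concern the test loss on a random problem whose residual vanishes after one step.

**Feature learning in few steps.** One or two large gradient steps are analyzed in [6, 7]. When $N\asymp d$, certain directions of a multi-index teacher cannot be learned in a bounded number of gradient steps [8, 9]. These results are about gradient descent in the proportional regime. To our knowledge, the sample exponent of $K$ GN steps has not been determined before in a feature learning model.

**Matrix sensing.** Our architecture is a wide version of the one in [10]. Sign-symmetric data can make a ReLU network train like a linear one [11, 12], and we use this idea to reduce to over-parameterized matrix sensing. For that problem, nuclear norm minimization needs only $O(d)$ samples [13]. Gradient descent from small weights also generalizes [14, 15], after a first phase that resembles the power method [15]. This picture suggests our exponents but gives no lower bound for other algorithms. The lower bound of [16] is for gradient descent with small steps.

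Our upper bounds pass through alternating minimum-norm least squares, a relative of reweighted least squares and of linear recursive feature machines [17–19]. Our lower bounds combine Voiculescu's asymptotic freeness [20] with the net-and-concentration argument from Milman's proof of Dvoretzky's theorem [21].

## 3 Setup and preliminaries

### 3.1 Regression with a one-hidden layer convolutional network

An input is a matrix $x\in\mathbb R^{d\times d}$ whose rows are patches. Each neuron has a filter $u\in\mathbb R^d$ and linear weights $v\in\mathbb R^d$, one per patch. As in [1], the neurons are indexed by a base probability measure $\mu$:
$$f_w(x)=2\int v(c)^\top\gamma\big(x\,u(c)\big)\,d\mu(c),\qquad w=(v,u)\in L_2(\mu,\mathbb R^d)^2 .$$
The factor 2 is a normalization. The following assumptions hold throughout.

- **(A) Activation.** Either $\gamma$ is ReLU, with $\gamma'(0)=1/2$, or $\gamma$ is Lipschitz and $C^1$ with $\gamma(t)-\gamma(-t)=t$. This includes SiLU, GELU, softplus and $t/2$.
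- **(B) Initialization.** The measure $\mu$ on $\mathbb R^d$ is symmetric with identity covariance. We set $v_0=0$ and $u_0(c)=\tau_0c$, with $\tau_0>0$.
- **(C) Data.** The inputs $x_1,\dots,x_N$ have independent standard Gaussian entries. The teacher is $f^\star(x)=a^\top\gamma(xb)-a^\top\gamma(-xb)$ for fixed unit vectors $a,b$, and $y_n=f^\star(x_n)$. The training set consists of the $2N$ pairs $\pm(x_n,y_n)$.

Taking $\mu=\mathcal N(0,I)$ gives the mean-field limit of Gaussian initialization. Taking $\mu$ uniform on the signed coordinate vectors of length $\sqrt d$ gives a network of width $2d$.

We write $\mathcal L(w)$ for half the mean squared training error and $\mathcal R(w)=\mathbb E(f_w(x)-f^\star(x))^2$ for the test loss. The zero predictor has $\mathcal R=1$. Following [1], $\mathcal R_{\rm refit}(w)$ is the test loss after $v$ is replaced by the minimum-norm least squares fit, with $u$ frozen.

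### 3.2 Gauss-Newton and span methods

Let $J_w$ be the Jacobian of the $2N$ training outputs, with those at $x_1,\dots,x_N$ listed first. Let $r_w$ be the vector of labels minus outputs. GN with step sizes $\eta_k$ and dampings $\varepsilon_k\ge0$ is
$$w_k=w_{k-1}+\eta_kJ_{w_{k-1}}^\top\big(J_{w_{k-1}}J_{w_{k-1}}^\top+\varepsilon_kI\big)^\dagger r_{w_{k-1}}.\tag{1}$$
This is the update in the experiments of [1], scaled so that $\eta_k=1$ is the full step. Given $C_0\ge1$, a run is **$C_0$-stable** if
$$0\le\eta_k\le C_0\quad\text{and}\quad\mathcal L(w_k)\le C_0\mathcal L(w_0)\qquad\text{for all }k.$$

A **span method** is any sequence of the form
$$w_k=\sum_{j<k}\Big(\beta_{kj}w_j+J_{w_j}^\top(\lambda_{kj},-\lambda_{kj})\Big),\qquad\beta_{kj}\in\mathbb R,\quad\lambda_{kj}\in\mathbb R^N.\tag{2}$$
The form $(\lambda,-\lambda)$ says that the method respects the sign symmetry of the data. The class contains GN and gradient descent, with momentum, weight decay and any output-space preconditioner that commutes with the sign flip. In our lower bounds, $\tau_0$ and all coefficients in (1) and (2) may depend on the data and on the teacher.

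Set $W^\star=ab^\top$ and define
$$\mathcal S(W)=(\langle x_n,W\rangle)_{n\le N},\qquad X(\lambda)=\sum_n\lambda_nx_n,\qquad A(V,U)\lambda=\mathcal S\big(X(\lambda)UU^\top+VV^\top X(\lambda)\big).$$

**Lemma 1.** *GN is a span method. The iterates of any span method have the form $v_k(c)=V_kc$, $u_k(c)=U_kc$. With $W_k=V_kU_k^\top$,*
$$\mathcal L(w_k)=\tfrac1{2N}|\mathcal S(W_k)-y|^2,\qquad\mathcal R(w_k)=\|W_k-W^\star\|_F^2 .$$
*For GN, writing $A_k=A(V_k,U_k)$,*
$$\begin{gathered}V_k=V_{k-1}+X(\lambda_k)U_{k-1},\qquad U_k=U_{k-1}+X(\lambda_k)^\top V_{k-1},\\ \lambda_k=\eta_k\big(A_{k-1}+\tfrac{\varepsilon_k}2I\big)^\dagger\big(y-\mathcal S(W_{k-1})\big).\end{gathered}\tag{3}$$
*Re-fitting replaces $W_k$ by $X(\lambda)U_kU_k^\top$, where $\lambda=A(0,U_k)^\dagger y$.*

The proof is in Appendix B.1. If $N\le d^2$, then $A_0$ is almost surely invertible. One undamped full step then gives $\mathcal L(w_1)=0$ without moving the filters.

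## 4 Generalization analysis

In Propositions 1 and 3, we fix $K\ge1$ and $\alpha\in(0,1)$, set $N=\lceil d^{1+\alpha}\rceil$, and let $d\to\infty$. Their conclusions hold with probability tending to one. Each lower bound holds uniformly over the runs it covers.

### 4.1 The threshold for stable Gauss-Newton

**Proposition 1.** *Assume (A)–(C) and fix $C_0\ge1$.*

1. *If $\alpha<1/K$, every $C_0$-stable GN run has $\mathcal R(w_K)\ge1-o(1)$.*
2. *If $\alpha>1/K$, there are deterministic $\tau_0$ and $0<\eta_1<\dots<\eta_K=1$, depending on $d$ and $N$, for which undamped GN decreases the training loss at every step and ends with $\mathcal L(w_K)=o(1)$ and $\mathcal R(w_K)=o(1)$.*

The proof is in Appendices B.4 and B.5. The exponents $2,\frac32,\frac43,\dots$ interpolate between the sample complexity of the kernel regime and that of nuclear norm minimization. When $1/\alpha$ is not an integer, the best stable run needs exactly $\lceil1/\alpha\rceil$ steps to generalize.

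**Remark 1.** The schedule in part 2 is
$$\tau_0^2=s\,t^{\,1-K(K+1)},\qquad\eta_k=s\,t^{\,1-(K+1-k)^2},\tag{4}$$
with $s=1$ and $t$ large enough. We do not quantify $t$. This schedule follows the prescription of [1], small variance and small steps, but increases the steps very quickly. The training and test losses barely move before the last step.

### 4.2 A lower bound for all span methods

The next result requires no stability and allows $K$ to grow.

**Proposition 2.** *Assume (A)–(C). For every $\zeta\in(0,1)$ there is $c>0$ such that the following holds for large $d$. Let $d\le N\le d^{2-\zeta}$, and let $K\ge1$ satisfy $K\log(2K)\le c\log d$. With probability at least $1-e^{-cd}$, every span method satisfies*
$$\mathcal R(w_K)\ \ge\ \left(1+\frac5d\Big(\frac{128K^2N}{d}\Big)^{2K-1}\right)^{-1}.$$

The proof is in Appendix B.2. The matrix $W_K$ is a non-commutative polynomial of degree at most $2K-1$ in matrices from the span of the inputs. We show that every such polynomial has a substantial bulk of singular values, however the matrices and coefficients are chosen. This uniformity handles data reuse, kernel inversion and cancellation together.

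Suppose that $d\le N\le d(\log d)^p$ for a fixed $p$. Take $K=\lfloor c'\log d/\log\log d\rfloor$, with $c'>0$ small enough in terms of $p$. The bound is then $1-o(1)$. It also applies to shorter runs, since a span method may repeat an iterate.

### 4.3 Sharpness and hidden learning

**Proposition 3.** *Assume (A)–(C) and let $K'=2\lfloor K/2\rfloor+1$.*

1. *If $\alpha<1/(2K-1)$, every span method has $\mathcal R(w_K)\ge1-o(1)$. If $\alpha>1/(2K-1)$, undamped GN with schedule (4), for suitable $t$ and a data-dependent $s>0$, has $\mathcal R(w_K)=o(1)$.*
2. *If $\alpha<1/K'$, every span method has $\mathcal R_{\rm refit}(w_K)\ge1-o(1)$. If $\alpha>1/K'$, some $1$-stable undamped GN run has $\mathcal R_{\rm refit}(w_K)=o(1)$.*

The proof is in Appendices B.4 and B.5. Thus no span method has a better exponent than GN for either metric.

**Remark 2.** Let $K$ be even and $1/(K+1)<\alpha<1/K$. After $K$ steps, a stable run can have features that generalize under re-fitting, although no stable run beats the zero predictor. In this range, learning by a stable run is necessarily hidden.

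**Comparison of the two exponents.** The following informal calculation explains the gap. Put $\delta=N/d$. The best $K$-step predictor is roughly proportional to $\delta^{K-1/2}W^\star$ plus a bulk of Frobenius norm about $\sqrt d$. It points toward the teacher once $\delta^{2K-1}\gg d$. However, the bulk is correlated with the training inputs, and it dominates the training outputs until $\delta^K\gg d$. Between the two thresholds, a multiple of this predictor that generalizes must greatly overshoot the training labels.

## 5 Conclusion

In this model, tuning cannot remove the trade-off reported in [1], and we have computed the best sample exponent that it can reach for each number of steps.

The proofs use weight sharing and exact sign symmetry. They do not cover the fully connected, unaugmented networks in the experiments of [1], finitely many independently drawn neurons, or parameter-space preconditioners such as K-FAC. We also leave open the behavior exactly at the thresholds, and whether the factor $\log\log d$ can be removed when $N=O(d)$.

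## A Background: Gaussian inequalities and free semicircular variables

We use three standard results.

**Gordon's inequalities** [22], combined with Gaussian concentration. Let $T$ be a set of matrices of Frobenius norm one and nuclear norm at most $\rho$. Its Gaussian width is at most $2\rho\sqrt d$. Each of the bounds
$$\sup_{W\in T}|\mathcal S(W)|\le\sqrt N+2\rho\sqrt d+r,\qquad\inf_{W\in T}|\mathcal S(W)|\ge\sqrt{N-1}-2\rho\sqrt d-r$$
fails with probability at most $e^{-r^2/2}$.

**Gaussian isoperimetry** [21]. If a closed set has standard Gaussian measure at least $1/2$, its Euclidean $r$-neighborhood has measure at least $1-e^{-r^2/2}$.

**Fock space** [20]. Consider the Hilbert space with an orthonormal basis indexed by the finite words in $\{1,\dots,m\}$, and let $\Omega$ be the empty word. Let $s_j$ be the operator that prepends the letter $j$, plus its adjoint. Then $\varphi(s_{j_1}\cdots s_{j_n}):=\langle s_{j_1}\cdots s_{j_n}\Omega,\Omega\rangle$ counts the non-crossing pairings of $\{1,\dots,n\}$ that pair only equal letters.

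## B Proofs

**Notations.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. Set $\delta=N/d$, $\hat y=y/|y|$ and $G(\lambda)=X(\lambda)/\sqrt d$.

For a real non-commutative polynomial $P$ in $s_1,\dots,s_m$, let $|P|_1$ be the sum of the absolute values of its coefficients. Let $P^*$ be obtained by reversing each monomial. If $\ell$ is a linear form, then $|\ell P|_1=|\ell|_1|P|_1$.

We call $P$ even or odd if all its monomials have even or odd length, respectively. For such $P$ and matrices $G_1,\dots,G_m$, we define $P[G]$ by transposing every second factor, starting with the second from the right. For example,
$$(s_1s_2s_3)[G]=G_1G_2^\top G_3,\qquad(s_2s_3)[G]=G_2^\top G_3,\qquad1[G]=I.$$
Then $P[G]^\top P[G]=(P^*P)[G]$. If $p$ is odd and $q$ is even, then $p[G]\,q[G]^\top=(pq^*)[G]$.

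Two auxiliary results, Lemmas 7 and 8, are proved in B.6.

### B.1 Reduction to bilinear dynamics: proof of Lemma 1

Let $w=(Vc,Uc)$. Averaging over $c$ and $-c$ gives
$$f_w(x)=\int(Vc)^\top\big(\gamma(xUc)-\gamma(-xUc)\big)\,d\mu=\langle x,VU^\top\rangle .$$
Also $f^\star(x)=\langle x,W^\star\rangle$, which gives the formulas for the losses.

Since $\gamma'(t)+\gamma'(-t)=1$, direct differentiation gives
$$J_w^\top(\lambda,-\lambda)=2\big(X(\lambda)Uc,\ X(\lambda)^\top Vc\big).$$
Hence (2) preserves linearity in $c$.

The same averaging shows that $J_w$ maps $(V'c,U'c)$ to $(z,-z)$, where $z=\mathcal S(V'U^\top+VU'^\top)$. Therefore $J_wJ_w^\top$ preserves the subspace $\{(\lambda,-\lambda)\}$ and acts on it as $2A(V,U)$. Since $J_wJ_w^\top$ is symmetric, the pseudo-inverse in (1) restricts to this subspace. The residual lies in it, so (3) follows. The same argument with the Jacobian in $v$ alone gives the re-fitting formula. ∎

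### B.2 Control of the singular values: proof of Proposition 2

**Lemma 2.** *For $\zeta\in(0,1)$ there is $c>0$ such that the following holds for large $d$, whenever $d\le N\le d^{2-\zeta}$ and $m,D\ge1$ satisfy $D\log(2mD)\le c\log d$. With probability at least $1-e^{-cd}$, for all orthonormal $e_1,\dots,e_m\in\mathbb R^N$ and all even or odd $P$ of degree at most $D$, the matrices $G_j=G(e_j)$ satisfy*
$$\sigma_1(P[G])\le(4\sqrt\delta)^{\deg P}|P|_1,\qquad\sum_{i\ge2}\sigma_i(P[G])^2\ge\frac{d\,|P|_1^2}{5(4m+4)^D}.\tag{5}$$

*Proof.* We work on the event of Lemma 7, whose part (b) gives the first bound. Put $\kappa=(4m+4)^{D/2}$ and $\|P\|_2=|P(s)\Omega|=\varphi(P^*P)^{1/2}$.

**Comparing norms.** Define polynomials indexed by words through $Q_\emptyset=1$, $Q_j=s_j$ and
$$Q_{j_1j_2\dots j_n}=s_{j_1}Q_{j_2\dots j_n}-\mathbf 1_{j_1=j_2}\,Q_{j_3\dots j_n}.$$
By induction, $Q_{j_1\dots j_n}(s)\Omega$ is the basis vector of the word $j_1\dots j_n$, and $|Q_{j_1\dots j_n}|_1\le2^n$. The polynomials with $n\le D$ thus form an orthonormal basis of the polynomials of degree at most $D$. There are at most $(m+1)^D$ of them. By Cauchy–Schwarz, $|P|_1\le\kappa\|P\|_2$.

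**A typical set.** Let $H_1,\dots,H_m$ have independent $\mathcal N(0,1/d)$ entries, and let $M$ be a monomial of length $2k\le2D$. By Wick's formula, $\mathbb E\,d^{-1}\operatorname{tr}M[H]$ is a sum of terms $d^{\,n-k-1}$, one for each pairing of equal letters. Here $n$ is the number of free summation indices. These indices are the vertices of a connected graph with $k$ edges. So $n\le k+1$, with equality exactly when the graph is a tree, that is, when the pairing is non-crossing. The mean is therefore within $(2k)^k/d$ of $\varphi(M)$.

The variance is the analogous sum over pairings of $4k$ letters that link two copies of the trace. The graph is again connected, so each term is at most $d^{(2k+1)-2k-2}=1/d$. Hence
$$\mathbb E\big(d^{-1}\operatorname{tr}M[H]-\varphi(M)\big)^2\le2(4D)^{2D}/d .$$

Let $\mathcal G$ be the set of tuples $H$ such that $\max_j\|H_j\|\le3$ and $|d^{-1}\operatorname{tr}M[H]-\varphi(M)|\le d^{-1/4}$ for all these monomials. There are at most $(m+1)^{2D}$ monomials. For $c$ small, Markov's inequality and the bound $\mathbb P(\|H_j\|>3)\le e^{-d/2}$ show that $\mathcal G$ has probability at least $1/2$. For every $H\in\mathcal G$ and every $P$ as in the statement,
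$$\|P[H]\|_F^2\ge d\big(\|P\|_2^2-d^{-1/4}|P|_1^2\big)\ge\tfrac9{16}\,d\,\|P\|_2^2 .\tag{6}$$

**Every frame is close to the typical set.** For a fixed orthonormal frame, $(G(e_j))_j$ has the law of $H$. The set of frames has a $1/d$-net for the distance $\max_j|e_j-e_j'|$, made of at most $(3d)^{mN}$ frames. Apply isoperimetry at each net point with $r^2=4mN\log(3d)$. The total failure probability is at most $(3d)^{-mN}$.

By Lemma 7(a) and duality, moving to the nearest net point changes each $G_j$ by at most $4/\sqrt d$ in Frobenius norm. So for every frame there is $H\in\mathcal G$ with
$$\sum_j\|G_j-H_j\|_F^2\le9m\delta\log d .$$

**Concluding.** Let $\epsilon=1/(D4^D\kappa)$, and split the singular values of each $G_j-H_j$ at $\epsilon$. This gives matrices $H_j'$ with
$$\|H'_j-H_j\|\le\epsilon,\qquad\operatorname{rank}(G_j-H_j')\le9m\delta\epsilon^{-2}\log d.$$
Telescoping each monomial yields
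$$\|P[H']-P[H]\|\le D4^{D-1}\epsilon|P|_1\le\|P\|_2/4.$$
With (6), this gives $\|P[H']\|_F^2\ge d\|P\|_2^2/4$. Also $\|P[H']\|\le4^D\kappa\|P\|_2$.

The same telescoping shows that the rank $\rho$ of $P[G]-P[H']$ is at most $9D(m+1)^Dm\delta\epsilon^{-2}\log d$. Since $\sigma_i(P[G])\ge\sigma_{i+\rho}(P[H'])$,
$$\sum_{i\ge2}\sigma_i(P[G])^2\ge\Big(\frac d4-(\rho+1)16^D\kappa^2\Big)\|P\|_2^2 .$$
The subtracted term is at most $(2mD)^{CD}d^{1-\zeta}\log d$ for an absolute constant $C$. For $c$ small and $d$ large, this is at most $d/20$. Using $\|P\|_2\ge|P|_1/\kappa$ finishes the proof. ∎

*Proof of Proposition 2.* Take $m=K^2$ and $D=2K-1$, so that $D\log(2mD)\le6K\log(2K)$. Given a span method, choose an orthonormal frame whose span contains every $\lambda_{kj}$. Each $X(\lambda_{kj})$ then equals $\ell[G]$ for a linear form $\ell$.

By induction, $V_k=p_k[G]$ and $U_k=q_k[G]$, with $p_k$ odd, $q_k$ even, and both of degree at most $k$. Their parities differ, so $p_Kq_K^*$ has degree at most $2K-1$.

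Let $Q=5(128K^2\delta)^{2K-1}/d$. By (5), the singular values of $W_K$ satisfy $\sum_{i\ge2}\sigma_i^2\ge\sigma_1^2/Q$. Since $\langle W_K,W^\star\rangle\le\sigma_1$,
$$\mathcal R(w_K)\ge(\sigma_1-1)^2+\sigma_1^2/Q\ge1/(1+Q).\qquad∎$$

### B.3 Products of aligned matrices

From here to the end of B.5, $K$ and $\alpha$ are fixed, so $\delta\sim d^\alpha$. Constants may depend on $K$, $\alpha$ and $C_0$.

Write $x_n=y_nW^\star+x_n^\perp$, where the $x_n^\perp$ are independent of $y$. Then
$$G(\hat y)=\frac{|y|}{\sqrt d}W^\star+\Xi .$$
Given $y$, the matrix $\sqrt d\,\Xi$ is standard Gaussian on the orthogonal complement of $W^\star$. It is independent of the family $\{X(\lambda):\lambda\perp\hat y\}$.

Let $\Xi_n$ and $W^\star_n$ be the alternating products of $n$ copies of $\Xi$ and of $W^\star$. Thus $W_n^\star=ab^\top$ for odd $n$, and $W_n^\star=bb^\top$ for even $n\ge2$.

Let $\mathcal E_d$ be the event on which the following hold:

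- the conclusions of Lemma 7, and of Lemma 2 with $m=K^2+2$ and $D=2K+1$;
- $\big||y|/\sqrt N-1\big|\le d^{-1/4}$, $\|\Xi\|\le3$ and $\|\Xi\|_F^2\ge d/2$;
- for each $n\le2K+1$, the component of $\mathcal S(\Xi_n)$ orthogonal to $\hat y$ has norm at most $\sqrt{Nd}\,\log d$.

Given $(y,\Xi)$, that last component has second moment at most $N\|\Xi_n\|_F^2$. Hence $\mathbb P(\mathcal E_d)\to1$.

We now argue deterministically, along an arbitrary sequence of datasets in $\mathcal E_d$ and of runs on them. A limit proved along every such sequence holds uniformly.

**A lower bound on the kernel.** Given a run, fix orthonormal $e_1,\dots,e_{m-1}$ whose span contains its multipliers $\lambda$. Let $V=p[G]$ and $U=q[G]$ be odd and even polynomials in these letters, of degree at most $K$. For any $\lambda\in\mathbb R^N$, choose $e_m$ so that $\lambda$ lies in the span of the frame. Then $X(\lambda)=\ell[G]$ with $|\ell|_1\ge\sqrt d\,|\lambda|$. Applying (5) to $\ell q$ and $\ell p$ gives
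$$\lambda^\top A(V,U)\lambda=\|X(\lambda)U\|_F^2+\|X(\lambda)^\top V\|_F^2\ge c\,d^2\big(|p|_1^2+|q|_1^2\big)|\lambda|^2.\tag{7}$$

Call a sequence of non-zero vectors $\lambda$ *aligned* if $\lambda/|\lambda|-\hat y\to0$. An *aligned product* is an alternating product of matrices $G(e)$ for aligned unit vectors $e$, with the rightmost factor untransposed. The empty product is $I$. A *positive combination of weight $g$* is a sum of boundedly many aligned products, with non-negative coefficients that add up to $g$.

**Lemma 3.** *An aligned product of length $1\le n\le2K+1$ equals*
$$\delta^{n/2}(W_n^\star+L)+\Xi_n+R,\qquad\operatorname{rank}L=O(\delta),\quad\|L\|_F=o(1),\quad\|R\|=o(1).\tag{8}$$
*Let $k\le K+1$ satisfy $\alpha k\le1$. If $W$ is a positive combination of weight $g$ of products of odd length at most $2k-1$, then $\mathcal S(W)=\theta(\hat y+o(1))$ for a scalar $\theta\asymp g\,d^{3/2}$.*

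*Proof.* Write $G(e)=G(\hat y)+G(e-\hat y)$. Lemma 7(b), applied to the second term, gives (8) for $n=1$.

For general $n$, expand the product, taking either $\sqrt\delta(W^\star+L)$ or $\Xi+R$ from each factor. The two pure terms have the required form. Each mixed term has rank $O(\delta)$ and Frobenius norm $O(\delta^{(n-1)/2})$, so it can be absorbed into $\delta^{n/2}L$.

For the second claim, it suffices to treat one product of length $n=2j-1$ with $j\le k$. Here $\delta^j=O(d)$. By Lemma 7(a),
$$|\mathcal S(\delta^{n/2}L)|=o(\sqrt N\delta^{n/2})=o(d^{3/2}),\qquad|\mathcal S(R)|\le4d^{3/2}\|R\|=o(d^{3/2}).$$
Next, $\mathcal S(\delta^{n/2}W^\star)=\delta^{n/2}y=(1+o(1))\sqrt d\,\delta^j\,\hat y$. Finally,
$$\hat y^\top\mathcal S(\Xi_n)=\sqrt d\,\langle G(\hat y),\Xi_n\rangle=\sqrt d\,\operatorname{tr}(\Xi^\top\Xi)^j+O(\sqrt N),$$
and the orthogonal component of $\mathcal S(\Xi_n)$ is $o(d^{3/2})$ on $\mathcal E_d$. The image of the product is therefore
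$$d^{3/2}\Big(\frac{\operatorname{tr}(\Xi^\top\Xi)^j+\delta^j}{d}\,\hat y+o(1)\Big).$$
The coefficient of $\hat y$ is bounded above, and it is at least $2^{-j}$ by Jensen's inequality. ∎

**Lemma 4.** *Let $k\le K+1$ satisfy $\alpha k\le1$. Let $V$ and $U$ be positive combinations of odd and even products, respectively, of length at most $k-1$, with weights $\bar p$ and $\bar q$. Suppose that $A=A(V,U)\succeq c\,d^2(\bar p^2+\bar q^2)I\succ0$. Then $(A+\varepsilon I)^{-1}r$ is aligned for every aligned $r$ and every sequence $\varepsilon\ge0$.*

*Proof.* The matrix $G(\hat y)UU^\top+VV^\top G(\hat y)$ is a positive combination of weight $\bar p^2+\bar q^2$ of odd products of length at most $2k-1$. By Lemma 3, $A\hat y=\theta(\hat y+o(1))$ with $\theta\asymp d^2(\bar p^2+\bar q^2)$.

The operator $T=(\theta+\varepsilon)(A+\varepsilon I)^{-1}$ therefore has bounded norm, and $T(\hat y+o(1))=\hat y$. It follows that $Tr/|r|=\hat y+o(1)$. ∎

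### B.4 Lower bounds in Propositions 1 and 3

*Proof of Proposition 1, part 1.* Assume $\alpha K<1$, and put $\omega=\sqrt N/d^{3/2}=\sqrt\delta/d$. For a stable run, write $X(\lambda_k)=\ell_k[G]$ and $h_k=\sqrt d\,|\lambda_k|$, so that $|\ell_k|_1\asymp h_k$.

By (3), $V_k=p_k[G]$ and $U_k=q_k[G]$, where $p_k$ and $q_k$ are the odd and even parts of
$$z_k=\tau_0(1+\ell_k)\cdots(1+\ell_1).$$
Let $n_k=\tau_0\prod_{j\le k}(1+h_j)$, which is non-decreasing in $k$. Lemma 8 and (7) give
$$|z_k|_1\asymp n_k,\qquad A_k\succeq c\,d^2n_k^2I.\tag{9}$$

Let $P_k=p_kq_k^*$. It suffices to show that every subsequence has a further subsequence along which $|P_K|_1=O(\omega)$. Indeed, (5) then gives
$$\|W_K\|=O(\delta^{K-1/2}\omega)=O(\delta^K/d)=o(1),$$
and $\mathcal R(w_K)\ge1-2\|W_K\|$.

By stability, each $|\mathcal S(W_j)|/\sqrt N$ is bounded. Pass to a subsequence along which they all converge. Let $k$ be the first index with a non-zero limit, or $k=K$ if there is none. Since $W_0=0$, we have $k\ge1$.

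**Steps up to $k$.** For $j<k$, the residual $y-\mathcal S(W_j)$ is aligned. By induction, Lemma 4, (9) and $\eta_j\ge0$ give two facts for each $j\le k$:

- $\lambda_j$ is a non-negative multiple of an aligned vector;
- $V_j$ and $U_j$ are positive combinations, with weights satisfying $\bar p_j+\bar q_j=n_j$.

Hence $W_k$ is a positive combination of weight $\bar p_k\bar q_k$. Lemma 3 gives
$$|\mathcal S(W_k)|/\sqrt N\asymp\bar p_k\bar q_k/\omega .$$
The left side is bounded, so $|P_k|_1\le|p_k|_1|q_k|_1=O(\bar p_k\bar q_k)=O(\omega)$. If $k=K$, we are done. Otherwise, the left side is also bounded below, so $n_k^2\ge\bar p_k\bar q_k\ge c\,\omega$.

**Later steps.** Let $j>k$. By (9), (3) and stability,
$$c\,d^2n_{j-1}^2|\lambda_j|^2\le\lambda_j^\top A_{j-1}\lambda_j\le\eta_j\lambda_j^\top\big(y-\mathcal S(W_{j-1})\big)\le C\sqrt N\,|\lambda_j| .$$
Thus $h_jn_{j-1}^2=O(\omega)$. Since $n_{j-1}^2\ge c\,\omega$, we also get $h_j=O(1)$. With $p=p_{j-1}$ and $q=q_{j-1}$,
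$$P_j-P_{j-1}=\ell_jqq^*+pp^*\ell_j+\ell_jqp^*\ell_j .$$
Hence $|P_j-P_{j-1}|_1=O\big((h_j+h_j^2)n_{j-1}^2\big)=O(\omega)$. Summing over $j$ gives $|P_K|_1=O(\omega)$. ∎

*Proof of the lower bounds in Proposition 3.* The bound in part 1 follows from Proposition 2.

For part 2, write $U_K=q[G]$, where $q$ is even and so has degree at most $K'-1$. The re-fitting vector $\lambda=A(0,U_K)^\dagger y$ satisfies $\lambda^\top A(0,U_K)\lambda=\lambda^\top y$. By (7), $|\lambda|\,|q|_1^2=O(\sqrt N/d^2)$. Lemma 7(b) and (5) then give
$$\|X(\lambda)U_KU_K^\top\|\le4\sqrt N\,|\lambda|\,(16\delta)^{K'-1}|q|_1^2=O(\delta^{K'}/d).$$
If $\alpha K'<1$, this tends to zero, so $\mathcal R_{\rm refit}(w_K)\ge1-o(1)$. ∎

### B.5 Upper bounds in Propositions 1 and 3

We first study an alternating scheme, and then show that GN follows it. Set $B_0=I$. For $1\le k\le K+1$, define $\xi_k=\Gamma_k^{-1}y$ and
$$\begin{array}{llll}k\text{ odd:}&\Gamma_k=A(0,B_{k-1}),&B_k=X(\xi_k)B_{k-1},&\widehat W_k=B_kB_{k-1}^\top;\\[2pt] k\text{ even:}&\Gamma_k=A(B_{k-1},0),&B_k=X(\xi_k)^\top B_{k-1},&\widehat W_k=B_{k-1}B_k^\top.\end{array}$$
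Let $g_k=\prod_{j\le k}\sqrt d\,|\xi_j|$. By induction and (7),
$$\Gamma_k\succeq c\,d^2g_{k-1}^2I\succ0,\tag{10}$$
so the scheme is well defined on $\mathcal E_d$.

The matrix $B_k$ is the solution $Y$ of least Frobenius norm of $\mathcal S(YB_{k-1}^\top)=y$ for odd $k$, and of $\mathcal S(B_{k-1}Y^\top)=y$ for even $k$. In particular, $\mathcal S(\widehat W_k)=y$.

**Lemma 5.** *Let $k\le K+1$. If $\alpha k>1$, then $\|\widehat W_k-W^\star\|_F\to0$. If $\alpha(2k-1)>1$, then $\big\|\widehat W_k/\|\widehat W_k\|_F-W^\star\big\|_F\to0$.*

*Proof.* By induction, Lemma 4 and (10) show that $\xi_j$ is aligned whenever $\alpha j\le1$.

**First claim.** Let $n=\lfloor1/\alpha\rfloor$, so that $1\le n<k$. The matrix $B=B_n/g_n$ is an aligned product. Put $\theta=\delta^{n/2}$, so that $\theta\to\infty$ and $\theta=O(\sqrt d)$. By (8),
$$\|B\|_F=O(\sqrt d),\qquad Bb=\theta\big(W_n^\star b+o(1)\big).$$
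If $n$ is even, take $Y_0=ab^\top/\theta$ and consider $Y_0B^\top$. If $n$ is odd, take $Y_0=bb^\top/\theta$ and consider $BY_0^\top$. In both cases, the product differs from $W^\star$ by a matrix of rank at most one and norm $o(1)$. Its training residual is $o(\sqrt N)$ by Lemma 7(a).

By (10), this residual can be removed by adding to $Y_0$ a matrix of Frobenius norm $o(\sqrt N/d)$. The least-norm solution of the resulting interpolation problem is $g_nB_{n+1}$. Writing $\pi_j=\|B_j\|_F\|B_{j-1}\|_F$, we obtain
$$\pi_{n+1}\le O(\sqrt d)\Big(\frac1\theta+o\Big(\frac{\sqrt N}d\Big)\Big)=o(\sqrt\delta),$$
where the last step uses $\delta^{n+1}/d\to\infty$.

The matrix $B_{j-1}$ is feasible for the problem that defines $B_{j+1}$. So $\|B_{j+1}\|_F\le\|B_{j-1}\|_F$ and $\pi_{j+1}\le\pi_j$. Therefore $\|\widehat W_k\|_*\le\pi_k=o(\sqrt\delta)$. Since $\mathcal S(\widehat W_k-W^\star)=0$, Lemma 7(c) gives
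$$\|\widehat W_k-W^\star\|_F\le4(\pi_k+1)/\sqrt\delta\to0.$$

**Second claim.** By the first claim, we may assume $\alpha k\le1$. Then $\widehat W_k$ is a positive multiple of an aligned product of length $2k-1$. By (8), this product is within $o(\delta^{k-1/2})+O(\sqrt d)$ of $\delta^{k-1/2}W^\star$ in Frobenius norm. The assumption gives $\sqrt d=o(\delta^{k-1/2})$. ∎

**Lemma 6.** *Fix $d$, a dataset in $\mathcal E_d$ and $s>0$. Run undamped GN with schedule (4). As $t\to\infty$, we have $W_k/\eta_k\to\widehat W_k$ for $1\le k\le K$, and the predictor re-fitted at step $K$ tends to $\widehat W_{K'}$.*

*Proof.* Set $c_{-1}=0$, $c_0=\tau_0$ and $c_k=t^{K+1-k}c_{k-1}$. Schedule (4) gives $\eta_k=c_kc_{k-1}$.

Let $(Y_k,Z_k)$ be $(V_k,U_k)$ for odd $k$, and $(U_k,V_k)$ for even $k$. Thus $Y_0=c_0B_0$ and $Z_0=0$. We prove by induction that, for $k\ge1$,
$$Y_k=c_k(B_k+o(1)),\qquad Z_k=c_{k-1}(B_{k-1}+o(1)).$$

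Before step $k$, we have $A_{k-1}/c_{k-1}^2\to\Gamma_k$, because $c_{k-2}=o(c_{k-1})$. Also $W_{k-1}\to0$, because $\eta_j\to0$ for $j<K$. By (3),
$$\lambda_k=\frac{c_k}{c_{k-1}}\big(\xi_k+o(1)\big).$$
The update adds $c_k(B_k+o(1))$ to $Z_{k-1}=O(c_{k-2})$, which gives $Y_k$. It adds $O(c_kc_{k-2}/c_{k-1})=O(c_{k-1}/t)$ to $Y_{k-1}$, which gives $Z_k$. This completes the induction and proves the first claim.

In particular, $U_K/c_{K'-1}\to B_{K'-1}$. The re-fitted predictor does not change when $U_K$ is rescaled. It is continuous at $B_{K'-1}$ because $\Gamma_{K'}$ is invertible. ∎

*Proof of the upper bounds.* Take $s=1$. By Lemma 6, $\mathcal S(W_k)=\eta_k(y+o(1))$ as $t\to\infty$. Hence
$$\mathcal L(w_k)/\mathcal L(w_0)=1-(2+o(1))\eta_k\quad\text{for }1\le k<K,\qquad\mathcal L(w_K)\to0 .$$
Since $\eta_{k-1}=o(\eta_k)$, the loss decreases at every step for large $t$, and the run is $1$-stable.

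These limits hold at every point of $\mathcal E_d$. We can therefore choose a deterministic $t=t_d$ such that, outside a subset of $\mathcal E_d$ of probability at most $1/d$:

- the loss decreases at every step, and $\mathcal L(w_K)\le1/d$;
- $W_K$ and its re-fitted version are within $1/d$ of $\widehat W_K$ and $\widehat W_{K'}$, respectively, in Frobenius norm.

The first claim of Lemma 5, at $k=K$ and at $k=K'$, now gives part 2 of Proposition 1 and the upper bound in part 2 of Proposition 3.

For part 1 of Proposition 3, take $s=1/\|\widehat W_K\|_F$, which depends only on the training data. Choose $t_d$ in the same way, so that $W_K$ is within $1/d$ of $s\widehat W_K$, and apply the second claim of Lemma 5. ∎

### B.6 Auxiliary results

**Lemma 7.** *Let $d\le N\le d^2$ with $d$ large. With probability at least $1-e^{-cd}$, for an absolute constant $c>0$, the following hold.*

- *(a) For all $W$, $|\mathcal S(W)|\le\big(\sqrt N+3\sqrt{d\operatorname{rank}W}\big)\|W\|_F\le4d\,\|W\|_F$.*
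- *(b) For every unit vector $e$, $\|G(e)\|\le4\sqrt\delta$. Moreover, $G(e)=E+E'$ with $\operatorname{rank}E\le\lceil\delta\rceil$, $\|E\|_F\le6\sqrt\delta$ and $\|E'\|\le6$.*
- *(c) If $\mathcal S(W)=0$, then $\|W\|_F\le4\|W\|_*/\sqrt\delta$.*

*Proof.* For (a), apply Gordon's upper bound with $r=\sqrt d$ to each of the $d$ possible ranks, using $\|W\|_*\le\sqrt{\operatorname{rank}W}\,\|W\|_F$.

By duality, (a) implies that the top $j$ singular values of $G(e)$ have Euclidean norm at most $\sqrt\delta+3\sqrt j$. Take $j=1$ for the first claim of (b). For the second, let $E$ be the best approximation to $G(e)$ of rank $j=\lceil\delta\rceil\le2\delta$. Then $\|E\|_F\le6\sqrt\delta$ and $\|E'\|\le\|E\|_F/\sqrt j\le6$.

For (c), apply Gordon's lower bound with $\rho=\sqrt\delta/4$ and $r=\sqrt N/4$. It shows that the kernel of $\mathcal S$ contains no matrix with $\|W\|_F=1$ and $\|W\|_*\le\sqrt\delta/4$. ∎

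**Lemma 8.** *If $\ell$ is a linear form and $\deg z\le K$, then*
$$\frac{\max(1,|\ell|_1)}{K+1}\,|z|_1\le|(1+\ell)z|_1\le(1+|\ell|_1)\,|z|_1 .$$

*Proof.* The upper bound is the triangle inequality. For the lower bound, let $h=|\ell|_1$, and let $a_i$ be the $|\cdot|_1$ norm of the degree-$i$ part of $z$, with $a_{-1}=a_{K+1}=0$. Put $\Delta_i=|a_i-ha_{i-1}|$. Comparing homogeneous parts gives $\sum_i\Delta_i\le|(1+\ell)z|_1$.

If $h\le1$, then $a_i\le a_{i-1}+\Delta_i$, so every $a_i$ is at most $\sum_j\Delta_j$. If $h\ge1$, then $ha_{i-1}\le ha_i+\Delta_i$, so every $ha_i$ is at most $\sum_j\Delta_j$. Summing over $0\le i\le K$ proves the claim. ∎
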